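# Consistent and fast inference for under-reported epidemics without a large population limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisson Approximate Likelihoods (PALs) fit stochastic compartmental models at very low cost, but their consistency rests on a mean-field limit and can fail when compartments are small. We show that fast and consistent inference does not need this limit. For SIR and SEIR models observed through under-reported counts of onsets or removals, we construct estimating functions which are exactly unbiased for every population structure and have the same order of cost as a PAL. When the other parameters are known, they recover the transmission rate from one outbreak of $N$ cases with error of order $N^{-1/2}$. The error bound is non-asymptotic. It is uniform over the number and sizes of the subpopulations, the contact structure and the time horizon, and it allows a single index case. On contact graphs of bounded degree the other parameters need not be known: under-reported removal counts alone determine the transmission coefficients, the mean latent and infectious periods and the reporting probability, all at the same rate. Onset counts do the same when the latent period distribution is known.

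## 1 Introduction

A compartmental model describes an epidemic through the numbers of individuals in each of a list of states. Modellers gain realism by lengthening the list, dividing the population into age groups, towns, households or single individuals. The data are usually counts of one type of transition, and only a fraction of those transitions is reported. The likelihood is then a sum over all hidden histories, and is too expensive to compute.

Whitehouse, Whiteley and Rimella [19] introduced PALs to avoid this sum. They proved consistency of the maximum PAL estimator when the population grows while the number of compartments and the time horizon stay fixed. But dividing a population makes its compartments small, and an outbreak started by one case takes longer to develop in a larger population. Their theorem therefore says little about finely structured models, or about outbreaks followed from their origin.

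The difficulty is visible in the simplest example. With $S_t$ susceptibles and $I_t$ infectives in a population of size $n$,
$$S_{t+1}\sim\mathrm{Bin}(S_t,e^{-\beta I_t/n}).$$
The PAL replaces the hidden count $I_t$ in the exponent by an approximate conditional mean. This is harmless if each infective contributes little to the exponent, but it creates a bias in a household. We use a different workflow:

1. write the dynamics as a moment identity, here $\mathbb E[S_{t+1}e^{\beta I_t/n}-S_t]=0$;
2. express the identity as a sum of products in which each individual appears at most once;
3. replace each factor by an unbiased estimate built from that individual's report, looking only a few steps ahead;
4. control the error in terms of the number of cases, without taking a limit.

Step 3 preserves the identity exactly, because one individual needs several steps to influence the report of another. The result depends on the reports only through their counts.

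Our main results have the form
$$\mathbb P\big(\text{at least }N\text{ cases occur and }\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|>\varepsilon\big)\le Ce^{-cN\varepsilon^2},$$
with constants that do not depend on the population or the time horizon. Theorem 1 gives this bound for the transmission rate on every contact structure with bounded contact rates. Theorem 2 treats a vector of transmission coefficients. Theorem 3 gives the bound for all the parameters together on graphs of bounded degree. In particular, the reporting probability can be estimated even though an unreported case looks exactly like an individual who was never infected.

Section 3 defines the models and section 4 constructs the estimating functions. Section 5 states theorems 1 and 2, and section 6 states theorem 3. Section 7 shows that the PAL can be inconsistent under our assumptions and that the rate $N^{-1/2}$ is optimal, and it describes what remains open. The proofs for sections 4–6 are in the appendices.

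## 2 Connections to the literature

#### Mean-field approximate likelihoods

The PAL follows the multinomial approximation of Whiteley and Rimella [20]. Its closest successor for our purposes is the categorical approximation of Rimella et al. [14], which is consistent for individual-based models. That result keeps the horizon fixed and requires every pairwise interaction to be of order $1/n$. Whitehouse [18] treats over-dispersed reporting, again in a large population limit. These papers allow more general disease dynamics than we do, but their theory does not cover strong local interactions or a single index case.

#### Inference from removal times and under-reported cases

Data augmentation MCMC [6, 12] applies to structured populations, but requires simulation of the hidden history. Stockdale et al. [15] approximate the likelihood of removal times by a product over pairs. Temple and Terhorst [16] document biases of methods based only on removals, and propose collecting some complete infectious periods. Becker and Hasofer [2] derived martingale estimating equations from removals under homogeneous mixing. Kraus and Panaretos [8] estimate the growth rate of a birth and death process from under-reported deaths. Hoffmann and Caramanis [7] learn a graph from many independent outbreaks with noisy infection times, assuming that every case is reported. We know of no earlier rate of convergence for a single under-reported outbreak on an arbitrary population structure.

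#### Unbiased estimating functions

Several ingredients of our construction are known. Replacing a complete-data estimating function by a conditionally unbiased estimate is the corrected score method [11]. Our contrast (4.3) is an analogue of the interaction screening objective for Ising models [17]. Goel, Kane and Klivans [5] debiased that objective factor by factor, for independent samples with missing entries. Susceptibles are reconstructed from case reports in [4]. Lemma 3 is a finite-horizon version of the Wald identity for final sizes [1, 13], combined with a correction for reporting. Lemma 7 is a pattern theorem in the spirit of [9]. Our contributions are the exact treatment of hidden stages together with under-reporting, the bounds that are uniform over population structures, and the identification argument behind theorem 3.

## 3 Models

### 3.1 Notation

We write $\mathbb I[\cdot]$ for an indicator, $|\cdot|$ for the $\ell^1$ norm, $\|\cdot\|$ for the Euclidean norm and $x^-=\max(-x,0)$. Inequalities between vectors hold componentwise, and $0^0=1$.

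### 3.2 Latent compartmental model

A closed population of $n$ individuals is divided into $J$ subpopulations of arbitrary sizes $n_k\ge1$. At time $t=0,1,\dots$, each individual is in one of the stages $0,\dots,L+1$, where $L\ge1$. Stage $0$ is susceptible, stages $1,\dots,L-1$ are latent, stage $L$ is infectious and stage $L+1$ is removed. Thus $L=1$ gives the SIR model and $L=2$ the SEIR model. Let $S_{i,t}$ and $I_{i,t}$ indicate that individual $i$ is in stage $0$ and stage $L$ respectively.

Each ordered pair of distinct individuals has a known contact vector $\mathbf v_{ij}\in\mathbb R^p_{\ge0}$. It equals $\mathbf v^{(l,k)}$ whenever $i$ is in subpopulation $l$ and $j$ is in subpopulation $k$. Set $\mathbf v_{ii}=\mathbf 0$ and
$$\mathbf x_{j,t}=\sum_i\mathbf v_{ij}I_{i,t}.$$
Let $\mathcal F_t$ be generated by the stages of all individuals up to time $t$. Given $\mathcal F_t$, individuals independently either advance one stage or stay where they are. A susceptible $j$ advances with probability $1-e^{-\boldsymbol\beta^\top\mathbf x_{j,t}}$. An individual in stage $l\in\{1,\dots,L\}$ advances with probability $\gamma_l$, where $\gamma_1=\dots=\gamma_{L-1}=\rho$ and $\gamma_L=\gamma$.

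Let $N_t$ be the number of individuals infected by time $t$. At time $0$, a fixed but unknown set of $N_0\ge1$ *seeds* is in stage $1$, and everyone else is susceptible.

#### Examples

This is an instance of the Latent Compartmental Model of [19], with $J(L+2)$ compartments. Taking $J=p=1$ and $v_{ij}=1/n$ gives homogeneous mixing. Taking the subpopulations to be households, with $p=2$, gives separate household and community rates. Taking every $n_k=1$ gives an arbitrary weighted network or spatial kernel.

### 3.3 Observation models

We consider two kinds of incidence data. In **case (O)** onsets of infectiousness are reported, and we set $d=L-1$. In **case (R)** removals are reported, and we set $d=L$.

Let $\sigma_i\le\infty$ be the time at which $i$ enters stage $d+1$. Let $\chi_i\sim\mathrm{Bernoulli}(q)$ be independent of each other and of the epidemic, and put
$$Y_{i,t}=\chi_i\,\mathbb I[\sigma_i=t],\qquad Y^+_{i,t}=\sum_{s\le t}Y_{i,s}.$$
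The data are the sums $y_{k,t}$ of $Y_{i,t}$ over each subpopulation $k$, for $0\le t\le T+d$. The horizon $T\ge1$ is arbitrary. Anyone with $\sigma_i\le T+d$ was infected by time $T$, so there are at most $N_T$ reports.

The parameter is $\boldsymbol\theta=(\boldsymbol\beta,\rho,\gamma,q)$, with $\rho$ omitted if $L=1$. All probabilities are taken under the data-generating value $\boldsymbol\theta^*$.

Every estimating function below is invariant under permutations within subpopulations. It can therefore be computed from the counts, by assigning the reports to arbitrary distinct members of each subpopulation.

## 4 Unbiased estimating functions

In the lemmas of this section, $(\rho,\gamma,q)$ is set to its true value and $\boldsymbol\beta$ is arbitrary. The proofs are in appendix A.

### 4.1 Reconstructing the susceptibles

Define coefficients $a_0,\dots,a_d$ and variables $\hat S_{i,t}$ by
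$$\sum_{s=0}^da_sz^s=\frac1q\prod_{l=1}^d\frac{z-1+\gamma_l}{\gamma_l},\qquad \hat S_{i,t}=1-\sum_{s=0}^da_sY^+_{i,t+s}.\tag{4.1}$$
These variables can be negative, and we do not truncate them.

**Lemma 1.** *Given $\mathcal F_t$, the pairs $(\min(\sigma_i,t+d+2),\chi_i)$ are independent across individuals. Moreover $\mathbb E[\hat S_{i,t}\mid\mathcal F_t]=S_{i,t}$.*

### 4.2 Case (R)

Here $Y_{i,t+1}/(q\gamma)$ is an unbiased estimate of $I_{i,t}$. We estimate $e^{\boldsymbol\beta^\top\mathbf x_{j,t}}$ and $\mathbf x_{j,t}$ by
$$P_{j,t}=\prod_i\Big(1+(e^{\boldsymbol\beta^\top\mathbf v_{ij}}-1)\frac{Y_{i,t+1}}{q\gamma}\Big),\qquad \hat{\mathbf x}_{j,t}=\sum_i\mathbf v_{ij}\frac{Y_{i,t+1}}{q\gamma},$$
and define
$$U(\boldsymbol\beta)=\sum_{t<T}\sum_j\big(\hat S_{j,t+1}P_{j,t}-\hat S_{j,t}\big),\tag{4.2}$$
$$\mathcal C(\boldsymbol\beta)=U(\boldsymbol\beta)-\sum_{t<T}\sum_j\hat S_{j,t}\,\boldsymbol\beta^\top\hat{\mathbf x}_{j,t}.\tag{4.3}$$

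**Lemma 2.** *In case (R),*
$$\mathbb E[\hat S_{j,t+1}P_{j,t}\mid\mathcal F_t]=S_{j,t}e^{(\boldsymbol\beta-\boldsymbol\beta^*)^\top\mathbf x_{j,t}},\qquad\mathbb E[\hat S_{j,t}\hat{\mathbf x}_{j,t}\mid\mathcal F_t]=S_{j,t}\mathbf x_{j,t}.$$
*In particular, $U(\boldsymbol\beta^*)$ and $\nabla\mathcal C(\boldsymbol\beta^*)$ have mean zero.*

### 4.3 Case (O)

An onset report says nothing about the length of the infectious period that follows, so we integrate these periods out. For $D$ geometric on $\{1,2,\dots\}$ with parameter $\gamma$, let
$$\phi_{ij}(h)=\mathbb E\,e^{-\boldsymbol\beta^\top\mathbf v_{ij}\min(D,h)}\quad(h\ge1),\qquad\phi_{ij}(h)=1\quad(h\le0).$$
Then $\phi_{ij}(h)=e^{-\boldsymbol\beta^\top\mathbf v_{ij}}\{\gamma+(1-\gamma)\phi_{ij}(h-1)\}$ for $h\ge1$. Define
$$W(\boldsymbol\beta)=N_0+\sum_j\Big[\hat S_{j,T}\prod_i\Big(1+\sum_{t<T}\frac{Y_{i,t}}q\big\{\phi_{ij}(T-t)^{-1}-1\big\}\Big)-1\Big].\tag{4.4}$$

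**Lemma 3.** *In case (O), $\mathbb E[W(\boldsymbol\beta)\mid\mathcal F_T]=F(\boldsymbol\beta)-N_T+N_0$, where*
$$F(\boldsymbol\beta)=\sum_jS_{j,T}\Big(\prod_i\phi_{ij}(T-\sigma_i)^{-1}-1\Big).$$
*Moreover $W(\boldsymbol\beta^*)$ has mean zero.*

#### Computing the estimating functions

Members of a subpopulation share the same product in (4.2) or (4.4), except that each omits its own report. This gives the following algorithm, in which $\phi^{(l,k)}$ is $\phi$ evaluated with $\mathbf v^{(l,k)}$.

**Algorithm 1** (evaluation from counts).

1. For all $k$ and $t\le T$, set $\hat s_{k,t}\leftarrow n_k-\sum_sa_s\sum_{u\le t+s}y_{k,u}$.
2. In case (R), set $G_{lk}\leftarrow1+(e^{\boldsymbol\beta^\top\mathbf v^{(l,k)}}-1)/(q\gamma)$ and
$$U\leftarrow\sum_{t<T}\sum_k\Big\{\big[\hat s_{k,t+1}+(1-q^{-1})(G_{kk}^{-1}-1)y_{k,t+1}\big]\prod_lG_{lk}^{y_{l,t+1}}-\hat s_{k,t}\Big\}.$$
3. In case (O), set $G_{lk,t}\leftarrow1+\{\phi^{(l,k)}(T-t)^{-1}-1\}/q$ and
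$$W\leftarrow N_0-n+\sum_k\Big[\hat s_{k,T}+(1-q^{-1})\sum_{t<T}(G_{kk,t}^{-1}-1)y_{k,t}\Big]\prod_l\prod_{t<T}G_{lk,t}^{y_{l,t}}.$$

The additional sum in $\mathcal C$ is computed in the same way. For fixed $L$ and $p$, the cost per time step is linear in the number of subpopulations and interacting pairs of subpopulations. As for the PAL, it does not depend on the sizes $n_k$.

## 5 Consistency of the estimators

### 5.1 Notation and definitions for the consistency results

In this section $(\rho,\gamma,q)$ is known. Define the design matrix
$$\mathbf H_T=\sum_{t<T}\sum_jS_{j,t}\mathbf x_{j,t}\mathbf x_{j,t}^\top.$$
If the whole epidemic were observed, the conditional Fisher information for $\boldsymbol\beta$ would be the same sum with weights $(e^{\boldsymbol\beta^{*\top}\mathbf x_{j,t}}-1)^{-1}$. The two matrices are comparable when the nonzero $|\mathbf x_{j,t}|$ are bounded below.

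### 5.2 Assumptions

**Assumption 1.** For constants $0<b<1<B$, we have $\boldsymbol\theta^*\in\Theta=[b,B]^p\times[b,1]^3$. For every $j$, $\sum_i|\mathbf v_{ij}|\le1$ and $\sum_i|\mathbf v_{ji}|\le1$.

Up to the scaling of $\boldsymbol\beta$, the last condition says that each individual makes and receives contacts at a bounded rate. All minimizations below are over the ranges given by $\Theta$.

### 5.3 Main consistency theorems and outline of the proof

**Theorem 1.** *Let assumption 1 hold and let $p=1$. Let $\hat\beta$ minimize $|W|$ in case (O), or $|U|$ in case (R). There are $c,C>0$, depending only on $(b,B,L)$, such that for all $N\ge2N_0$ and $0<\varepsilon\le1$,*
$$\mathbb P\big(N_T\ge N,\ |\hat\beta-\beta^*|>\varepsilon\big)\le Ce^{-cN\varepsilon^2}.$$
*If also $N\ge N_0^2$, this remains true when $N_0$ is replaced by $0$ in (4.4).*

**Theorem 2.** *Let assumption 1 hold. In case (R), let $\hat{\boldsymbol\beta}$ minimize $\mathcal C$. There are $c,C>0$, depending only on $(b,B,L,p)$, such that for all $N\ge1$ and $0<\varepsilon\le1$,*
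$$\mathbb P\Big(N_T\ge N,\ \frac{\lambda_{\min}(\mathbf H_T)}{N_T}\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|>\varepsilon\Big)\le Ce^{-cN\varepsilon^2}.$$

The event $N_T\ge N$ may be replaced by the observable event that at least $N$ cases are reported. If that event has probability bounded away from zero, theorem 1 gives an error of order $N^{-1/2}$ conditionally on it. The outbreak may have ended by time $T$ or may still be growing, and no identifiability condition is needed in theorem 1. The proofs, in appendix B, have three steps.

**Bounded influence.** Each individual is reported at most once and has bounded total contact weight. Changing one report therefore changes an estimating function by a bounded amount.

**Concentration.** Subtracting conditional means leaves an error of order $\sqrt{N_T}$, uniformly in the parameter. This uses only independence over the short look-ahead in lemma 1. The epidemic need not have a deterministic limit or decaying correlations.

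**Identifiability.** The conditional means of $U$ and $W$ are monotone in $\beta$, with slope at least a constant times $N_T$. That of $\mathcal C$ is convex, with Hessian comparable to $\mathbf H_T$.

## 6 Dealing with unknown reporting and progression parameters

We now estimate the remaining parameters when the contact structure is sparse. Call $i$ and $j$ neighbours, written $i\sim j$, if $\mathbf v_{ij}\ne\mathbf0$.

**Assumption 2.** We have $\mathbf v_{ij}=\mathbf v_{ji}$. There are $\kappa>0$ and an integer $r\ge2$ such that:

1. $|\mathbf v_{ij}|\ge\kappa$ whenever $i\sim j$;
2. for each unit vector $\mathbf e\in\mathbb R^p$, every individual is within graph distance $r$ of an edge $\{i,j\}$ with $|\mathbf e^\top\mathbf v_{ij}|\ge\kappa$.

Degrees are then at most $\Delta=\lfloor1/\kappa\rfloor$. The second condition says that every kind of contact occurs near every individual. For $p=1$ it says only that nobody is isolated. The graph is otherwise arbitrary. For example, it may describe overlapping households and workplaces, or small communities each coupled to a few others.

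#### Polynomials which count orphans

Every case other than a seed has a neighbour who was infectious earlier. Under-reporting creates apparent orphans, with no such neighbour. We increase the correction for under-reporting until the estimated number of orphans first reaches zero. To locate the first zero of a function $O$, we minimize
$$\Pi_O(\mathbf z)=|O(\mathbf z)|+\max_{\mathbf 0\le\mathbf z'\le\mathbf z}O(\mathbf z')^-.$$

In case (O), let
$$O_0(z)=\sum_{t\le T}\sum_jY_{j,t}\prod_{i\sim j}(1-zY^+_{i,t-1}).$$
Its first zero estimates $1/q$.

In case (R) an infector can be reported after the case it infected, so $q$ and $\gamma$ must be found together. Put $\Gamma_{j,t}(\mathbf z)=\prod_{i\sim j}(1-z_1Y^+_{i,t}-z_2Y_{i,t+1})$. For an integer $k_0\ge1$, let
$$O_1(\mathbf z)=\sum_{t<T}\sum_jY_{j,t+L+1}\Gamma_{j,t}(\mathbf z),\qquad O_2(\mathbf z)=\frac1{k_0}\sum_{k=1}^{k_0}\sum_{s\le T-k_0}\sum_jY_{j,s}\Gamma_{j,s+k}(\mathbf z).$$
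Both nearly vanish at $\mathbf z=(1/q^*,1/(q^*\gamma^*))$. The first inspects the neighbours shortly before a report. The second inspects them long afterwards, when few are still infectious, and so depends only weakly on $z_2$.

For the latent stages, when $L\ge2$, define $\alpha_s(z)$ by $\sum_{s=0}^L\alpha_s(z)\zeta^s=(\zeta-1+\gamma)(\zeta-z)^{L-1}$, and let
$$O_3(z)=\sum_{t<T}\sum_j\Gamma_{j,t}\big(0,\tfrac1{q\gamma}\big)\sum_{s=0}^L\alpha_s(z)Y_{j,t+1+s}.$$
Its first zero estimates $1-\rho$.

#### A least squares contrast for onsets

Suppose no neighbour of $j$ was infectious before time $s$. Then the onsets up to time $s+L$ carry no information about those neighbours' infectious periods, and the probability that $j$ escapes them is a product of the functions $\phi_{ij}$. For $a=0,1,2$, put
$$\hat g^{(a)}_{j,s}=\prod_{i\sim j}\Big(1-\frac{Y^+_{i,s-1}}q+\sum_{t=s}^{s+L}\frac{Y_{i,t}}q\big\{\phi_{ij}(s+L+1-t)^a-1\big\}\Big).$$
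The squared-error criterion for this escape probability, corrected for reporting, is
$$\mathcal D(\boldsymbol\beta,\gamma)=\sum_{s=0}^{T-L-1}\sum_j\Big\{\hat g^{(2)}_{j,s}-\hat g^{(0)}_{j,s}-2\hat S_{j,s+L+1}\big(\hat g^{(1)}_{j,s}-\hat g^{(0)}_{j,s}\big)\Big\}.$$

**Algorithm 2** (joint estimation).

*Case (R).*

1. Choose $(\hat q,\hat\gamma)$ to minimize $(\Pi_{O_1}+\Pi_{O_2})(1/q,1/(q\gamma))$.
2. If $L\ge2$, choose $\hat\rho$ to minimize $\Pi_{O_3}(1-\rho)$, using $(\hat q,\hat\gamma)$ in $O_3$.
3. Choose $\hat{\boldsymbol\beta}$ to minimize $\mathcal C$, using $(\hat\rho,\hat\gamma,\hat q)$.

*Case (O), with $\hat\rho=\rho^*$ known.*

1. Choose $\hat q$ to minimize $\Pi_{O_0}(1/q)$.
2. Choose $(\hat{\boldsymbol\beta},\hat\gamma)$ to minimize $\mathcal D$, using $\hat q$.

Each statistic has a bounded number of nonzero terms per report, and each minimization is in fixed dimension.

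**Theorem 3.** *Let assumptions 1 and 2 hold. There are $k_0$ and $c,C>0$, depending only on $(b,B,L,p,\kappa,r)$, such that in either case the output of algorithm 2 satisfies*
$$\mathbb P\big(N_T\ge N,\ \|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\|>\varepsilon\big)\le Ce^{-cN\varepsilon^2}$$
*for all $N\ge N_0^2$ and $0<\varepsilon\le1$.*

The proof is in appendix C. It rests on the fact that a large outbreak, on any such graph, leaves of order $N_T$ places where a lone chain of transmission arrives and stops. These places make the first zeros simple and the contrasts non-degenerate.

## 7 Discussion and examples

### 7.1 Inconsistency of the PAL in a household model

Take $L=1$, $T=2$ and $J$ isolated households of size two. Each household has one seed and $v_{ij}=1$ between its members. Removals are reported, $q^*$ and $\gamma^*=1/2$ are known, and $\beta^*=\log2\in(b,B)$.

**Proposition 1.** *As $J\to\infty$, the maximum PAL estimator of $\beta$ is almost surely eventually bounded away from $\beta^*$. The estimator of theorem 2 has error $O_{\mathbb P}(J^{-1/2})$.*

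*Proof.* In algorithm 2 of [19], removal reports alter only the intensities of the removed compartments, and through them a common normalizing constant. The first reports have the predicted mean, so the normalization used at the second step is $n(1+o(1))$ almost surely.

With $a=1-e^{-\beta}$, the predicted mean reports per household at times $1,2,3$ therefore converge, uniformly in $\beta$, to
$$(\mu_1,\mu_2,\mu_3)=\frac{q^*}2\Big(1,\ \tfrac12+a,\ \tfrac14+\tfrac a2+(1-a)\{1-(1-a)^{1/2+a}\}\Big).$$
At $\beta^*$ this equals $\frac{q^*}2(1,1,\frac34)$. The true means are $(m_1,m_2,m_3)=\frac{q^*}2(1,1,\frac58)$.

Up to a term free of $\beta$, the log-PAL divided by $J$ converges uniformly to $\sum_t(m_t\log\mu_t-\mu_t)$. The derivative of this limit in $a$ at $a=1/2$ is $-\frac16\cdot\frac{q^*}2(\frac12+\frac14\log2)\ne0$. So $\beta^*$ does not maximize the limit, which proves the first claim. The second follows from theorem 2, since $H_T\ge J$ and $J\le N_T\le2J$. ∎

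### 7.2 Optimality of the rate

The rate in theorem 1 cannot be improved, even if $\mathcal F_T$ is also observed. Let $X=\sum_{t<T}\sum_jS_{j,t}x_{j,t}$. Each infection indicator is a function of a Poisson variable with mean $\beta x_{j,t}$. The Kullback–Leibler divergence of the law under $\beta^*$ from that under $\beta$ is therefore at most $(\beta-\beta^*)^2\mathbb EX/b$. Also $be^{-B}\mathbb EX\le\mathbb EN_T\le n$.

Suppose $\mathbb P(N_T\ge\alpha n)\ge\alpha$, and take $|\beta-\beta^*|=c/\sqrt n$ with $c$ small. By Pinsker's inequality the two laws are within $\alpha/2$ in total variation. For any estimator, one of the two laws thus gives probability at least $\alpha/4$ to the event that $N_T\ge\alpha n$ and the error is at least $c/(2\sqrt n)$.

### 7.3 Opportunities for further research

We have proved optimal rates, not efficiency. The constants in theorem 3 deteriorate quickly with the degree, and practical use would call for better weighting of the equations and for estimates of standard errors. We have not studied either numerically.

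The theorems leave two estimation problems open. The first is the joint estimation of all parameters when local contacts are combined with diffuse global mixing. The second is the estimation from onset data of $\rho$, or of a vector $\boldsymbol\beta$ without assumption 2. Our identities also rely on a known contact structure, independent reporting and the absence of reinfection. Over-dispersion and waning immunity, both of which PAL methods accommodate, will need further ideas.

## A Proofs and supporting results for section 4

We use two constructions of the epidemic, which give it the same law.

In the *stepwise construction*, each individual uses an independent uniform variable at each time to decide whether to advance.

In the *course construction*, each individual $i$ is independently given a *course*. This consists of geometric durations for its stages, the last of which is its infectious period $D_i$, and of its contacts. At each step of its infectious period, $i$ contacts each $j$ independently with probability $1-e^{-\boldsymbol\beta^{*\top}\mathbf v_{ij}}$. A susceptible contacted at time $t$ enters stage $1$ at time $t+1$.

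*Proof of lemma 1.* Use the stepwise construction and condition on $\mathcal F_t$. Whether $i$ is susceptible at time $t+1$ depends only on its own uniform variable at time $t$. If it is, then $\sigma_i\ge t+d+2$. If it is not, its later stages depend only on its own uniform variables. This proves the independence.

If $i$ is susceptible at time $t$, then $\sigma_i>t+d$ and $\hat S_{i,t}=1$. If $i$ is beyond stage $d$, then $\hat S_{i,t}=1-\chi_i\sum_sa_s=1-\chi_i/q$, which has mean zero.

Finally suppose that $i$ is in stage $l\in\{1,\dots,d\}$. Let $\mathbf K$ be the substochastic transition matrix on these stages. Then
$$\mathbb E[Y^+_{i,t+s}\mid\mathcal F_t]=q\{1-(\mathbf K^s\mathbf 1)_l\}.$$
The matrix $\mathbf K$ is triangular with diagonal entries $1-\gamma_l$, so $\sum_sa_s\mathbf K^s=\mathbf 0$ by the Cayley–Hamilton theorem. Hence $\mathbb E[\hat S_{i,t}\mid\mathcal F_t]=1-q\sum_sa_s=0$. ∎

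*Proof of lemma 2.* Only reports up to time $t+d+1$ are involved, and $P_{j,t}$ and $\hat{\mathbf x}_{j,t}$ do not involve $j$'s report. The conditional expectations therefore factorize over individuals by lemma 1. We have $\mathbb E[Y_{i,t+1}\mid\mathcal F_t]=q\gamma I_{i,t}$, so the $i$th factor of $P_{j,t}$ has conditional mean $e^{\boldsymbol\beta^\top\mathbf v_{ij}I_{i,t}}$. By the tower law, $\mathbb E[\hat S_{j,t+1}\mid\mathcal F_t]=S_{j,t}e^{-\boldsymbol\beta^{*\top}\mathbf x_{j,t}}$. ∎

*Proof of lemma 3.* The first claim follows from lemma 1 at time $T$, since the $i$th factor in (4.4) has conditional mean $\phi_{ij}(T-\sigma_i)^{-1}$.

For the second, use the course construction and condition on all latent durations. List the individuals with $\sigma_i<T$ as $i_1,i_2,\dots$, in order of onset with ties broken by label. At step $k$, reveal the infectious period and contacts of $i_k$. An infector's onset strictly precedes that of anyone it infects. Thus the first $k-1$ steps determine whether $i_k$ exists, who it is, and $\sigma_{i_k}$. The information revealed at step $k$ consequently has its original law.

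Let $e_{ij}$ indicate that $i$ does not contact $j$ before time $T$. Given the first $k-1$ steps, $e_{i_kj}$ has mean $\phi_{i_kj}(T-\sigma_{i_k})$, evaluated at $\boldsymbol\theta^*$. Hence
$$\mathcal M_k=\sum_{j\text{ not a seed}}\Big(\prod_{l\le k}\frac{e_{i_lj}}{\phi_{i_lj}(T-\sigma_{i_l})}-1\Big)\tag{A.1}$$
is a martingale started at zero, which we hold constant once the list ends. The list has length at most $N_T\le n$. For $j$ not a seed, the product of all the $e_{i_lj}$ is $S_{j,T}$. The final value of (A.1) is therefore $F(\boldsymbol\beta^*)-N_T+N_0$, and this has mean zero. ∎

## B Proofs and supporting results for section 5

### B.1 Preliminaries

The constants $c,C>0$ may change from line to line, and depend only on the quantities allowed in the theorem being proved. We use Chernoff bounds [3] and the bounded differences inequality [10] in the following form. If $f$ is a function of $m$ independent variables, and changing any one of them changes $f$ by at most $a$, then $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2ma^2/8}$ for all real $\lambda$.

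Fix $N\ge1$. Call a random variable $Z$ **small** if
$$\mathbb P(N_T\ge N,\ |Z|>\varepsilon N_T)\le Ce^{-cN\varepsilon^2}\qquad(0<\varepsilon\le1).$$
Call an event **rare** if its intersection with $\{N_T\ge N\}$ has probability at most $Ce^{-cN}$.

Finite sums and constant multiples of small variables are small. So is any variable bounded by a small one outside a rare event. If $N\ge N_0^2$, then $N_0$ is small, because $N_0>\varepsilon N$ forces $N\varepsilon^2<1$.

**Lemma 4.** *A variable $Z$ is small if*
$$\mathbb E\big[e^{\lambda|Z|}\,\mathbb I[N_T\le M]\big]\le Ce^{C\lambda^2M}\qquad(M\ge1,\ 0\le\lambda\le c).\tag{B.1}$$
*Property (B.1) is preserved by finite sums, by constant multiples, and by averages of variables which satisfy it with common constants.*

*Proof.* Markov's inequality, with $\lambda$ a small multiple of $\varepsilon$, gives
$$\mathbb P(M/2\le N_T\le M,\ |Z|>\varepsilon N_T)\le Ce^{-cM\varepsilon^2}.$$
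If $N\varepsilon^2\ge1$, sum over $M=2N,4N,\dots$. Otherwise the required bound is trivial. The closure properties follow from the Cauchy–Schwarz and Jensen inequalities. ∎

Let $A_t$ be the number of individuals in stages $1,\dots,L$ at time $t$, and let $A=\sum_{t\le T}A_t$.

**Lemma 5.** *For $0\le\lambda\le b/2$, $\mathbb E[e^{\lambda A}\mathbb I[N_T\le M]]\le e^{C\lambda M}$. For large enough $C$, the event $\{A>CN_T\}$ is rare.*

*Proof.* Let $B_t$ count those of the $A_t$ individuals who advance at the next step. For $0\le s\le1$,
$$\mathbb E[e^{-sB_t}\mid\mathcal F_t]\le\{1-b(1-e^{-s})\}^{A_t}\le e^{-bsA_t/2}.$$
Since $\sum_{t<T}B_t\le LN_T$, it follows that $\mathbb E\exp(\frac{bs}2\sum_{t<T}A_t-sLN_T)\le1$. Together with $A_T\le N_T$, this proves the first claim. The second follows by Markov's inequality and summation over $M=2N,4N,\dots$. ∎

### B.2 Concentration

For a smooth function on a fixed box in $\mathbb R^k$, define
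$$\|f\|_*=\sum_{|\alpha|\le k+1}\frac1{\alpha!}\sup|\partial^\alpha f|.$$
By Leibniz's rule, $\|fg\|_*\le\|f\|_*\|g\|_*$.

**Definition 1.** Let $\Phi=\sum_{t=0}^Tf_t$, where each $f_t$ is a function of a parameter in such a box and of the pairs $(\sigma_i,\chi_i)$. We call $\Phi$ *regular with lag $h$* if:

1. $f_t$ depends only on which individuals have $\sigma_i\le\min(t+h,T+d)$ and on their pairs, and vanishes if there are none;
2. changing one pair arbitrarily changes the terms to $f'_t$ with $\sum_t\|f_t-f'_t\|_*\le C$.

Its *compensator* is $\bar\Phi=\sum_t\mathbb E[f_t\mid\mathcal F_t]$.

Deleting the relevant pairs one at a time shows that a regular statistic satisfies
$$\|\Phi\|_*\le CN_T.\tag{B.2}$$

**Proposition 2.** *Let $\Phi$ be regular with lag $h=d+1$, or with any fixed lag $h\ge1$ if assumption 2 holds. Then $\sup|\Phi-\bar\Phi|$ and $\sup\|\nabla(\Phi-\bar\Phi)\|$ are small.*

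*Proof.* We first prove (B.1) for $\Phi-\bar\Phi$ at a fixed parameter. Let $\tilde f_t$ be $f_t$ averaged over the variables $\chi_i$. Given the whole epidemic, $\Phi$ depends on at most $N_T$ of these variables, each with influence at most $C$. By the bounded differences inequality, $\Phi-\sum_t\tilde f_t$ satisfies (B.1).

Put $Z_t=\tilde f_t-\mathbb E[f_t\mid\mathcal F_t]$. This variable is $\mathcal F_{t+h}$-measurable and is centred given $\mathcal F_t$. We claim that
$$\mathbb E[e^{\lambda Z_t}\mid\mathcal F_t]\le e^{C\lambda^2A_t}\qquad(|\lambda|\le c).\tag{B.3}$$
Note that $\tilde f_t$ is a function of the truncated times $\min(\sigma_i,t+h+1)$, each with influence at most $C$.

Suppose $h=d+1$. The truncated times are independent given $\mathcal F_t$, by lemma 1. Revealing them one at a time writes $Z_t$ as a sum of martingale increments bounded by $C$. The increment of a removed individual is zero. The truncated time of a susceptible $j$ equals $t+h+1$ except with probability at most $\boldsymbol\beta^{*\top}\mathbf x_{j,t}$, so its increment has conditional variance at most $C^2\boldsymbol\beta^{*\top}\mathbf x_{j,t}$. The conditional variances thus sum to at most
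$$C^2\Big(A_t+\sum_j\boldsymbol\beta^{*\top}\mathbf x_{j,t}\Big)\le C^2(1+B)A_t.$$
The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now gives (B.3).

Suppose instead that assumption 2 holds, and use the stepwise construction. The stages up to time $t+h$ depend only on the uniform variables of individuals within distance $h$ of those counted by $A_t$. There are at most $CA_t$ such individuals. Changing the variables of one of them affects at most $C$ truncated times. The bounded differences inequality gives (B.3).

By (B.3), the product of $e^{\lambda Z_t-C\lambda^2A_t}$ over one residue class of $t$ modulo $h$ has mean at most one. Hölder's inequality over the $h$ classes gives $\mathbb E\exp(\lambda\sum_tZ_t-C\lambda^2A)\le1$ for $|\lambda|\le c$, with new constants. By the Cauchy–Schwarz inequality and lemma 5, for small enough $|\lambda|$,
$$\mathbb E\big[e^{\lambda\sum_tZ_t}\mathbb I[N_T\le M]\big]\le\mathbb E\big[e^{4C\lambda^2A}\mathbb I[N_T\le M]\big]^{1/2}\le e^{C'\lambda^2M}.$$
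Using both signs of $\lambda$ gives (B.1) for $\sum_tZ_t$, and hence for $\Phi-\bar\Phi$.

The same argument applies, with common constants, to every derivative of order at most $k+1$ at every parameter. Applying the fundamental theorem of calculus in each coordinate gives, for smooth $f$,
$$\sup|f|\le C\sum_{\alpha\in\{0,1\}^k}\int|\partial^\alpha f|.$$
Apply this to $\Phi-\bar\Phi$ and to its first derivatives, and use lemma 4. ∎

**Lemma 6.** *In case (R), $U$ and $\mathcal C$ are regular with lag $d+1$ as functions of $\boldsymbol\theta\in\Theta$. In case (O) with $p=1$, the same holds for $W-N_0$ as a function of $\beta$, regarded as the single term $f_T$.*

*Proof.* The first condition of definition 1 is immediate. For the second, note that if $\sum_i\|e_i\|_*\le C$, then
$$\Big\|\prod_i(1+e_i)\Big\|_*\le e^C,\qquad\Big\|\prod_i(1+e_i)-1\Big\|_*\le e^C\sum_i\|e_i\|_*,$$
and replacing one $e_i$ by $e_i'$ changes the product by at most $e^C\|e_i-e'_i\|_*$.

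In $P_{j,t}$ we have $\|e_i\|_*\le C|\mathbf v_{ij}|Y_{i,t+1}$. Each individual is reported at most once, so
$$\|\hat S_{j,t}\|_*\le C,\qquad\sum_t\|\hat S_{j,t+1}-\hat S_{j,t}\|_*\le C,\qquad\sum_t\|P_{j,t}-1\|_*\le C.$$
Write the summand of $U$ as $\hat S_{j,t+1}(P_{j,t}-1)+(\hat S_{j,t+1}-\hat S_{j,t})$, and change the pair of individual $i$. The terms with $j=i$ have total norm at most $C$ both before and after the change. For $j\ne i$, at most two terms change, each by at most $C|\mathbf v_{ij}|$. These changes sum to at most $C$ by assumption 1. The additional sum in $\mathcal C$ is treated in the same way, with $\boldsymbol\beta^\top\hat{\mathbf x}_{j,t}$ in place of $P_{j,t}-1$.

For $W$, we have $\phi_{ij}\ge be^{-B}$, $1-\phi_{ij}\le Bv_{ij}/b$ and $|\partial_\beta^m\phi_{ij}|\le v_{ij}\mathbb ED^m$ for $m\ge1$. Hence $\|\phi_{ij}(h)^{-1}-1\|_*\le Cv_{ij}$ uniformly in $h$. Changing the pair of $i$ changes its own term by at most $C$, and the term of any other $j$ by at most $Cv_{ij}$. ∎

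### B.3 Convergence of the estimators

*Proof of theorem 1, case (R).* By lemma 2,
$$\bar U(\beta)=\sum_{t<T}\sum_jS_{j,t}\big(e^{(\beta-\beta^*)x_{j,t}}-1\big).$$
All terms have the same sign, so $|\bar U(\beta)|\ge e^{-B}|\beta-\beta^*|X$, where $X=\sum_{t<T}\sum_jS_{j,t}x_{j,t}$. Since $|U(\hat\beta)|\le|U(\beta^*)|$ and $\bar U(\beta^*)=0$, we have $|\bar U(\hat\beta)|\le2\sup|U-\bar U|$. Thus $X|\hat\beta-\beta^*|$ is small, by proposition 2 and lemma 6.

Next, $\mathbb E[e^{N_{t+1}-N_t}\mid\mathcal F_t]\le\exp(2B\sum_jS_{j,t}x_{j,t})$, so $\mathbb Ee^{N_T-N_0-2BX}\le1$. If $N_T\ge N\ge2N_0$ and $X<N_T/(8B)$, the exponent is at least $N/4$. The event $\{X<N_T/(8B)\}$ is therefore rare. Hence $N_T|\hat\beta-\beta^*|$ is small, which is the claim. ∎

*Proof of theorem 1, case (O).* By Jensen's inequality, $\psi_{ij}=-\log\phi_{ij}(h)\le Bv_{ij}/b$. Every product in (A.1) is thus at most $e^{B/b}$. It follows that $|\mathcal M_k-\mathcal M_{k-1}|\le C(1+\nu_k)$, where $\nu_k$ is the number of individuals contacted by $i_k$.

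Conditionally on the earlier steps, $\mathbb Ee^{s\nu_k}\le\mathbb Ee^{(e^s-1)BD}\le C$ for a small fixed $s>0$. A Taylor expansion shows that each centred increment has conditional moment generating function at most $e^{C\lambda^2}$ for $|\lambda|\le c$. On $\{N_T\le M\}$, the final value of (A.1) is $\mathcal M_{\lfloor M\rfloor}$. So $F(\beta^*)-N_T+N_0$ satisfies (B.1) and is small. In particular, $F(\beta^*)\ge N_T/4$ outside a rare event.

By lemma 3, lemma 6 and proposition 2, $\sup|W-(F-N_T+N_0)|$ is small. Hence $W(\beta^*)$ is small, then so is $W(\hat\beta)$, and then so is $F(\hat\beta)-F(\beta^*)$. These conclusions are unchanged if $N_0$ is dropped from $W$, provided that $N_0$ is small.

For $h\ge1$, keeping only the event $D=1$ gives
$$\partial_\beta\psi_{ij}\ge v_{ij}\,\mathbb E\big[\min(D,h)e^{-\beta v_{ij}\min(D,h)}\big]\ge be^{-B}v_{ij}\ge c\,\psi_{ij}.$$
Now $F$ is a sum of terms $e^\Psi-1$, where each $\Psi$ is a sum of such $\psi_{ij}$. Since $\Psi e^\Psi\ge e^\Psi-1$, we obtain $F'\ge cF$. On the bounded interval $[b,B]$ this implies $|F(\beta)-F(\beta^*)|\ge c|\beta-\beta^*|F(\beta^*)$. Thus $N_T|\hat\beta-\beta^*|$ is small. ∎

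*Proof of theorem 2.* Put $\boldsymbol\delta=\hat{\boldsymbol\beta}-\boldsymbol\beta^*$. By lemma 2,
$$\bar{\mathcal C}(\hat{\boldsymbol\beta})-\bar{\mathcal C}(\boldsymbol\beta^*)=\sum_{t<T}\sum_jS_{j,t}\big(e^{\boldsymbol\delta^\top\mathbf x_{j,t}}-1-\boldsymbol\delta^\top\mathbf x_{j,t}\big)\ge\tfrac12e^{-B}\boldsymbol\delta^\top\mathbf H_T\boldsymbol\delta.$$
Consequently
$$\mathcal C(\hat{\boldsymbol\beta})-\mathcal C(\boldsymbol\beta^*)\ge\tfrac12e^{-B}\lambda_{\min}(\mathbf H_T)\|\boldsymbol\delta\|^2-\|\boldsymbol\delta\|\sup\|\nabla(\mathcal C-\bar{\mathcal C})\|.\tag{B.4}$$
The left side is at most zero and the supremum is small. So $\lambda_{\min}(\mathbf H_T)\|\boldsymbol\delta\|$ is small. ∎

## C Proofs and supporting results for section 6

Assumptions 1 and 2 hold throughout, and $N\ge N_0^2$. We may take $N$ larger than any given constant, by increasing $C$. Bounded degree gives
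$$N_{t+1}\le(1+\Delta)N_t.\tag{C.1}$$
On $\{N_T\ge N\}$ we have $N_T\ge\sqrt N\,N_0$. For any fixed $h$ we may therefore assume that $T\ge h$ and that $N_{T-h}$ exceeds any given multiple of $N_0$.

### C.1 Dead ends

Call an edge a **dead end** if its endpoints can be labelled $i,j$, and a neighbour $m\ne j$ of $i$ chosen, so that:

- $m$ and $i$ are the only individuals within distance one of the edge who are ever infected, and neither is a seed;
- $m$ infects $i$, and each of them spends one step in each of the stages $1,\dots,L$.

Let $\tau$ be the time at which $m$ is infectious. Since $m$ is not a seed, $\tau\ge L$. Then $i$ is in stage $1$ at time $\tau+1$, infectious at time $\tau+L$ and removed at time $\tau+L+1$. We say that the dead end is *complete* at this last time.

**Lemma 7.** *There are constants $c_1,C_1>0$ with the following property. For each fixed $h\ge0$, with $T'=T-h$, the following hold outside a rare event.*

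1. *The sum of $\mathbf v_{ij}\mathbf v_{ij}^\top$ over dead ends complete by time $T'$ has smallest eigenvalue at least $c_1N_{T'}$. In particular there are at least $c_1N_{T'}$ such dead ends.*
2. *The sum of $D_i$ over individuals with a neighbour infected by time $T'$ is at most $C_1N_{T'}$.*

*The constants in the probability of the rare event may depend on $h$, but $c_1$ and $C_1$ do not.*

*Proof.* Use the course construction. The *block* of an edge is the set of individuals within distance $r$ of it. Blocks have bounded size, and each meets a bounded number of other blocks. We can therefore colour the edges with a bounded number of colours so that blocks of the same colour are disjoint.

Fix a colour and a unit vector $\mathbf e$. Consider the edges of this colour which have $|\mathbf e^\top\mathbf v_{ij}|\ge\kappa$ and no seed in their block. Condition on the courses of all individuals outside these blocks, and run the epidemic. When a block is first hit, meaning that one of its members is infected, reveal the courses of all its members. Break ties in a fixed order.

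The hitting time and the first infected member $o$ are determined by courses already revealed. The newly revealed courses thus have their original law. Also $o$ was infected from outside the block, so it lies at distance exactly $r$ from the edge. Choose a shortest path from $o$ to the edge by a fixed rule.

Call the block a *success* if every member has all its durations equal to one, and the only contacts made by members are those from each vertex of the path to the next. Each member has its prescribed course with probability at least $b^Le^{-B}(1-e^{-b\kappa})$. So a success has conditional probability at least a constant $\eta>0$.

Individuals within distance $r-1$ of the edge have all their neighbours in the block. After a success, those on the path are therefore the only ones among them ever infected. Since $r\ge2$, the edge is a dead end, complete $(r+1)L$ steps after the block was hit.

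By a Chernoff bound, the probability that at least $k$ blocks are hit, with fewer than $\eta k/2$ successes among the first $k$, is at most $e^{-\eta k/8}$. By assumption 2, every individual belongs to the block of some edge with $|\mathbf e^\top\mathbf v_{ij}|\ge\kappa$. At most $CN_0$ blocks contain a seed. By (C.1), some colour thus has at least $cN_{T'}$ of the blocks under consideration hit by time $T'-(r+1)L$, where $c$ does not depend on $h$.

Take a union bound over colours and over $k\ge c(1+\Delta)^{-h}N$. Outside a rare event, at least $c\eta N_{T'}/2$ dead ends with $|\mathbf e^\top\mathbf v_{ij}|\ge\kappa$ are complete by time $T'$. Apply this to each $\mathbf e$ in a finite $\kappa/2$-net of the unit sphere. Since $\|\mathbf v_{ij}\|\le1$, part 1 follows.

For part 2, reveal the course of $i$ when $i$ or one of its neighbours is first infected. As before, the infectious periods revealed in this order are independent and geometric. At most $k=(1+\Delta)N_{T'}$ of them are revealed by time $T'$. For fixed $k$, a sum of $k$ such variables exceeds $2k/b$ with probability at most $e^{-ck}$. A union bound over $k\ge(1+\Delta)^{-h}N$ completes the proof. ∎

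### C.2 First zeros

**Lemma 8.** *Let $f(u)=\sum_{a\ge1}w_au^a$ be a polynomial with $w_a\ge0$, $w_1\ge c_2M$ and $\sum_aw_a\le C_2M$. Put $u_0=\min(1,c_2/(2C_2))$. Let $u(z)$ be a decreasing affine function with $u(0)\ge0$. Suppose that $|O(z)-f(u(z))|\le E$ on $[0,\hat z]$ and that $\Pi_O(\hat z)\le E$. Then*
$$\min(|u(\hat z)|,u_0)\le\frac{4E}{c_2M}.$$

*Proof.* Write $\hat u=u(\hat z)$. If $\hat u\ge0$, then $c_2M\hat u\le f(\hat u)\le2E$. Otherwise $u=\max(\hat u,-u_0)$ is attained on $[0,\hat z]$, and
$$-2E\le f(u)\le-c_2M|u|+C_2Mu^2\le-c_2M|u|/2.\qquad∎$$

In each of $O_0,\dots,O_3$ and $\mathcal D$, an individual $j$ contributes a bounded number of nonzero terms. Each term has bounded norm and depends only on $j$ and its neighbours. These statistics are therefore regular, with the terms of $O_2$ indexed by $t=s+k$ and those of $\mathcal D$ by $s$. The lag is $d+1$ for $O_0,\dots,O_3$ and $2L$ for $\mathcal D$. We take each $z$-coordinate to range over $[0,b^{-2}]$.

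Deleting the terms in which $j$ is a seed preserves regularity, and changes each statistic by at most $CN_0$ in norm, which is small. Below, compensators and sums over $j$ always omit the seeds. By proposition 2, each $\sup|O_a-\bar O_a|$ is then still small.

Finally, an individual belongs to at most $\Delta$ edges. Counting terms by means of dead ends thus overcounts by at most a constant factor.

### C.3 Case (R)

*Step 1: $q$ and $\gamma$.* Put $u_1=1-q^*z_1$ and $u_2=1-q^*\gamma^*z_2$, so that $|u_1|,|u_2|\le b^{-2}$. Let $\nu^R_{j,t}$ and $\nu^I_{j,t}$ be the numbers of removed and infectious neighbours of $j$ at time $t$. By lemma 1,
$$\mathbb E[\Gamma_{j,t}(\mathbf z)\mid\mathcal F_t]=u_1^{\nu^R_{j,t}}u_2^{\nu^I_{j,t}},\tag{C.2}$$
and $\Gamma_{j,t}$ is conditionally independent of $j$'s reports up to time $t+L+1$. With $T'=T-k_0$ and $\pi_{j,t}=\mathbb E[Y_{j,t+L+1}\mid\mathcal F_t]$, this gives
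$$\bar O_1=\sum_{t<T}\sum_j\pi_{j,t}\,u_1^{\nu^R_{j,t}}u_2^{\nu^I_{j,t}},\qquad\bar O_2=\frac{q^*}{k_0}\sum_{k=1}^{k_0}\sum_{j:\sigma_j\le T'}u_1^{\nu^R_{j,\sigma_j+k}}u_2^{\nu^I_{j,\sigma_j+k}}.$$
These are polynomials in $(u_1,u_2)$ of degree at most $\Delta$, with nonnegative coefficients. Neither has a constant term. Indeed, if $\nu^R_{j,t}=\nu^I_{j,t}=0$, then $j$ is still susceptible at time $t+1$ and $\sigma_j>t+L+1$.

The following hold outside a rare event, with $c$ and $C$ independent of $k_0$.

- The coefficients of $\bar O_1$ sum to its value at $\mathbf z=\mathbf0$. This is at most $2N_T$, since $O_1(\mathbf0)\le N_T$.
- The coefficient of $u_2$ in $\bar O_1$ is at least $cN_T$. Indeed, a dead end has $\nu^R_{i,\tau}=0$, $\nu^I_{i,\tau}=1$ and $\pi_{i,\tau}\ge b^{L+1}(1-e^{-b\kappa})$.
- The coefficients of $\bar O_2$ sum to at most $N_{T'}$.
- The coefficient of $u_1$ in $\bar O_2$ is at least $cN_{T'}$. Indeed, a dead end has $\nu^R_{i,t}=1$ and $\nu^I_{i,t}=0$ for all $t>\tau$.
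- The coefficients of the monomials of $\bar O_2$ containing $u_2$ sum to at most $k_0^{-1}\sum_{j:\sigma_j\le T'}\sum_{i\sim j}D_i\le CN_{T'}/k_0$.

The second and fourth facts use part 1 of lemma 7, and the fifth uses part 2. Hence
$$|\bar O_1-f_1(u_2)|\le CN_T|u_1|,\qquad|\bar O_2-f_2(u_1)|\le CN_{T'}|u_2|/k_0,$$
where $f_1$ and $f_2$ satisfy the conditions of lemma 8 with $M=N_T$ and $M=N_{T'}$ respectively.

Let $E=\sup|O_1-\bar O_1|+\sup|O_2-\bar O_2|$. Both compensators vanish at the true point $\mathbf z^*$ and are nonnegative for $\mathbf 0\le\mathbf z\le\mathbf z^*$. So $\Pi_{O_1}+\Pi_{O_2}\le2E$ at $\mathbf z^*$, and hence also at the minimizer $\hat{\mathbf z}$. Apply lemma 8 to $O_2(\cdot,\hat z_2)$ and to $O_1(\hat z_1,\cdot)$. With $\hat u_1,\hat u_2$ the values at $\hat{\mathbf z}$, we obtain
$$\min(|\hat u_1|,u_0)\le C_3\Big(\frac E{N_{T'}}+\frac{|\hat u_2|}{k_0}\Big),\qquad\min(|\hat u_2|,u_0)\le C_3\Big(\frac E{N_T}+|\hat u_1|\Big),\tag{C.3}$$
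where $u_0\in(0,1]$ and $C_3\ge1$ do not depend on $k_0$.

Now fix $k_0\ge4C_3^2/(b^2u_0)$. Outside a rare event, $E/N_{T'}\le u_0/(4C_3^2)$. The first inequality in (C.3) then gives $|\hat u_1|\le u_0/(2C_3)$, and the second gives $|\hat u_2|\le3u_0/4$. Both minima can therefore be removed. Substituting the second inequality into the first, and using $C_3^2/k_0\le1/4$, yields $|\hat u_1|+|\hat u_2|\le CE/N_{T'}$. By (C.1), $N_T(|\hat q-q^*|+|\hat\gamma-\gamma^*|)$ is small.

*Step 2: $\rho$.* Suppose $L\ge2$. By (B.2) and step 1, replacing $(\hat q,\hat\gamma)$ by $(q^*,\gamma^*)$ changes $O_3$ uniformly by a small variable. At the true values, (C.2) is the indicator that $j$ has no infectious neighbour at time $t$. On that event, an individual who is susceptible or removed at time $t$ cannot be reported at times $t+1,\dots,t+L+1$.

Let $\mathbf K$ be the transition matrix on stages $1,\dots,L$. Let $\mathbf e_1,\dots,\mathbf e_L$ be the coordinate vectors, and put $\mathbf e_0=\mathbf 0$. If $j$ is in stage $l$ at time $t$, then $\mathbb E[Y_{j,t+1+s}\mid\mathcal F_t]=q^*\gamma^*\mathbf e_l^\top\mathbf K^s\mathbf e_L$. With $u=1-\rho^*-z$,
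$$(\mathbf K-(1-\gamma^*)\mathbf I)\mathbf e_L=\rho^*\mathbf e_{L-1},\qquad(\mathbf K-z\mathbf I)\mathbf e_l=u\mathbf e_l+\rho^*\mathbf e_{l-1}\quad(1\le l<L).$$
The binomial theorem gives
$$\bar O_3=q^*\gamma^*\sum_{l=1}^{L-1}\binom{L-1}l(\rho^*)^{L-l}\,V_l\,u^l,$$
where $V_l$ counts the pairs $(j,t)$, $t<T$, such that $j$ is in stage $l$ and has no infectious neighbour.

Each dead end contributes $(i,\tau+1)$ to $V_1$. By lemmas 7 and 5, $V_1\ge cN_T$ and $\sum_lV_l\le A\le CN_T$ outside a rare event. As in step 1, $\Pi_{O_3}$ is small at $1-\rho^*$, and hence at $1-\hat\rho$. Lemma 8 shows that $N_T|\hat\rho-\rho^*|$ is small.

*Step 3: $\boldsymbol\beta$.* In a dead end, $j$ is susceptible at time $\tau+L$ and $i$ is its only infectious neighbour. Distinct dead ends give distinct pairs $(j,\tau+L)$. By lemma 7, $\lambda_{\min}(\mathbf H_T)\ge c_1N_T$ outside a rare event.

By (B.2), the mixed second derivatives of $\mathcal C$ are at most $CN_T$. Replacing $(\hat\rho,\hat\gamma,\hat q)$ by its true value thus changes $\mathcal C(\hat{\boldsymbol\beta})-\mathcal C(\boldsymbol\beta^*)$ by at most $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|$ times a small variable. This difference is at most zero before the replacement, and satisfies (B.4) after it. Hence $N_T\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|$ is small. This proves theorem 3 in case (R). ∎

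### C.4 Case (O)

*Step 1: $q$.* With $u=1-q^*z$,
$$\bar O_0=q^*\sum_{j:\sigma_j\le T}u^{\#\{i\sim j:\ \sigma_i<\sigma_j\}}.$$
There is no constant term, since an infector has an earlier onset. The coefficients sum to at most $N_T$. The individual $i$ of a dead end contributes to the linear coefficient, which is therefore at least $cN_T$ outside a rare event. As before, $\Pi_{O_0}$ is small at $1/q^*$, and hence at $1/\hat q$. By lemma 8, $N_T|\hat q-q^*|$ is small.

*Step 2: an exact regression identity.* Write $\boldsymbol\vartheta=(\boldsymbol\beta,\gamma)$ and
$$g_{j,s}(\boldsymbol\vartheta)=\prod_{i\sim j}\mathbb I[\sigma_i\ge s]\,\phi_{ij}(s+L+1-\sigma_i),\qquad g^*_{j,s}=g_{j,s}(\boldsymbol\vartheta^*).$$
We claim that, for $j$ not a seed,
$$\mathbb E\big[(g_{j,s}-g^*_{j,s})(S_{j,s+L+1}-g^*_{j,s})\mid\mathcal F_s\big]=0.\tag{C.4}$$
The first factor vanishes unless no neighbour of $j$ was infectious before time $s$. This event belongs to $\mathcal F_s$, and on it $j$ is susceptible at time $s$. We work on this event.

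Generate the epidemic after time $s$ from independent remaining durations and independent contact indicators, one for each ordered pair and each time $t\ge s$. An indicator takes effect if its sender is infectious at that time. Let $\mathcal G$ be generated by $\mathcal F_s$, the latent durations, and the indicators at time $s$ whose recipient is not $j$.

Anyone first contacted after time $s$ has onset after time $s+L$. Hence $\min(\sigma_i,s+L+1)$ is $\mathcal G$-measurable for every $i\ne j$, and so is $g_{j,s}$. The infectious periods of the neighbours of $j$ all begin at time $s$ or later. These periods, and the indicators with recipient $j$, are independent of each other and of $\mathcal G$. Therefore $\mathbb E[S_{j,s+L+1}\mid\mathcal G]=g^*_{j,s}$, which proves (C.4).

Now set $q=q^*$ in $\mathcal D$ and define, with the same ranges of summation as in $\mathcal D$,
$$Q(\boldsymbol\vartheta)=\sum_s\sum_j(g_{j,s}-g^*_{j,s})^2,\qquad\Phi(\boldsymbol\vartheta)=\mathcal D(\boldsymbol\vartheta)-\mathcal D(\boldsymbol\vartheta^*)-Q(\boldsymbol\vartheta).$$
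A term of $Q$ vanishes unless a neighbour of $j$ has its onset in $[s,s+L]$. So $\Phi$ is regular with lag $2L$.

Averaging over the variables $\chi_i$ with $i\sim j$ turns $\hat g^{(1)}_{j,s}$ and $\hat g^{(2)}_{j,s}$ into $g_{j,s}$ and $g_{j,s}^2$. Neither $\hat g^{(0)}_{j,s}$ nor $\hat S_{j,s+L+1}$ depends on $\boldsymbol\vartheta$. By lemma 1, the $(j,s)$ term of $\Phi$ thus has conditional mean
$$-2(g_{j,s}-g^*_{j,s})(S_{j,s+L+1}-g^*_{j,s})$$
given $\mathcal F_{s+L+1}$. By (C.4), $\bar\Phi=0$. By proposition 2, $\sup\|\nabla\Phi\|$ is small.

*Step 3: $\boldsymbol\beta$ and $\gamma$.* A dead end complete by time $T$ supplies four terms of $Q$, with
$$g_{i,\tau-L}=\phi_{mi}(1),\quad g_{i,\tau-L+1}=\phi_{mi}(2),\quad g_{j,\tau-L}=\phi_{mj}(1),\quad g_{j,\tau}=\phi_{mj}(L+1)\phi_{ij}(1).$$
Here $\phi_{mj}=1$ if $m$ and $j$ are not neighbours.

We have $\phi_{mi}(2)=\phi_{mi}(1)\{\gamma+(1-\gamma)\phi_{mi}(1)\}$ and $e^{-B}\le\phi_{mi}(1)\le e^{-b\kappa}$. So $\gamma$ is a Lipschitz function of the first two values. Next, $\phi_{mj}(L+1)$ is a polynomial in $(\phi_{mj}(1),\gamma)$ and is at least $be^{-B}$. So $\boldsymbol\beta^\top\mathbf v_{ij}=-\log\phi_{ij}(1)$ is a Lipschitz function of all four values. The four terms therefore sum to at least
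$$c\big\{((\boldsymbol\beta-\boldsymbol\beta^*)^\top\mathbf v_{ij})^2+(\gamma-\gamma^*)^2\big\}.$$
By lemma 7, outside a rare event, $Q(\boldsymbol\vartheta)\ge cN_T\|\boldsymbol\vartheta-\boldsymbol\vartheta^*\|^2$ for all $\boldsymbol\vartheta$.

The estimator $\hat{\boldsymbol\vartheta}$ minimizes $\mathcal D$ with $q=\hat q$ and with the seeds included. Using $\Phi(\boldsymbol\vartheta^*)=0$, and (B.2) for the mixed derivatives of $\mathcal D$, we obtain
$$0\ge cN_T\|\hat{\boldsymbol\vartheta}-\boldsymbol\vartheta^*\|^2-\|\hat{\boldsymbol\vartheta}-\boldsymbol\vartheta^*\|\Big(\sup\|\nabla\Phi\|+CN_T|\hat q-q^*|+CN_0\Big).$$
The bracket is small, so $N_T\|\hat{\boldsymbol\vartheta}-\boldsymbol\vartheta^*\|$ is small. Together with step 1, this proves theorem 3 in case (O). ∎
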